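# Interpolation and Maximality for the Epistemic Logic of Mention-Some

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mention-some modality $\Box^x$ bundles $\exists x$ with $\Box$ in order to express knowing-wh. Its usual justification, decidability, is lost over S5 models, which are the intended epistemic models. We ask whether anything singles out the bundled language there. We work with one agent, a constant domain, predicates and equality, and with *subjective* sentences, which speak only about what the agent knows. We show that the subjective mention-some sentences have Craig interpolation, although first-order S5 does not. Moreover, among the logics between these sentences and two-sorted first-order logic that are closed under Boolean operations, renaming and one simple update (secretly drawing an object), only the two endpoints have interpolation. The proof goes through a Lindström theorem: under the same closure conditions, mention-some logic has no proper extension with countable compactness, countable models and an epistemic form of Herbrand's theorem.

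## 1 Introduction

A detective may know that someone committed the crime without knowing who did it. In first-order modal logic she satisfies $\Box\exists x\,Px$ but not $\exists x\Box Px$. The second pattern also underlies knowing how, knowing why and knowing what. This led Wang [14] to the language $\mathbf{MLMS}^\approx$ of *mention-some*, whose only binder is a modality $\Box^x$ meaning $\exists x\Box$. Over arbitrary increasing domain models its equality-free part is PSPACE-complete, and bundled modalities have since become a subject of their own [6, 12, 13].

Over S5 models, however, the language is undecidable [14]. It may then seem that we have given up $\Box\exists x\,Px$ for nothing. So we ask: *in the epistemic setting, is there a good property that the bundled language has and that is lost as soon as more of first-order S5 is added?*

We show that interpolation is such a property. Throughout there is one agent, the domain is constant, and the language has predicates and equality. We compare *subjective* sentences, in which every predicate occurs under a modality. Our results are as follows.

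- The subjective mention-some sentences have Craig interpolation. Within two-sorted first-order logic, they are exactly the sentences that cannot tell a set of worlds from its topological closure (Theorems 3.1 and 3.2).
- They have the *shortlist property*: if a sentence entails that the agent knows that something is $P$, then it entails that she knows a list of boundedly many candidates. No proper extension retains this property, countable compactness and countable models, provided it is closed under Boolean operations, renaming and *secret draws* (Theorem 4.1). The last condition amounts to allowing the substitution of $\forall z\Box$ for $\Box$.
- Under the same closure conditions, **exactly two** logics between mention-some logic and two-sorted first-order logic have interpolation, namely these two (Theorem 5.1). For syntactic fragments of first-order S5 that are closed under subformulas and the mention-some connectives, maximality holds without secret draws (Corollary 5.1).

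The closest earlier result is Fine's theorem that interpolation fails in first-order S5 [7]. Later work has restored interpolation by enlarging the language, with propositional quantifiers [8] or hybrid operators [1], or has studied whether a given implication has an interpolant [9]. We restore it by shrinking the language, and we show that no intermediate choice with the above closure properties works. Interpolation for $\mathbf{MLMS}^\approx$ is listed as a topic for future work in [14], but to our knowledge the maximality question has not been raised. Ten Cate [3] and ten Cate and Comer [4] determine least extensions with interpolation of logics that lack it, and we borrow their use of interpolants as definitions. Our base logic already has interpolation, so we must start from an arbitrary additional sentence whose shape is unknown. Lindström theorems for other fragments of first-order logic are given in [2].

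Section 2 fixes the framework. Section 3 proves the characterization and interpolation theorems, Section 4 the Lindström theorem, and Section 5 the classification. Section 6 examines the assumptions.

## 2 Syntax and Semantics

A *signature* is a finite set of predicate symbols, taken from an infinite supply of each arity $n\ge 0$. Variables may be repeated in atomic formulas.

**Definition 2.1 (Languages).** Following [14], we use three languages:

$$
\begin{array}{ll}
\mathbf{MLMS}^\approx: & \varphi::= x\approx y\mid P\bar x\mid\neg\varphi\mid(\varphi\land\varphi)\mid\Box^x\varphi\\
\mathbf{FOML}^\approx: & \varphi::= x\approx y\mid P\bar x\mid\neg\varphi\mid(\varphi\land\varphi)\mid\forall x\varphi\mid\Box\varphi\\
\mathbf{2SFOL}^\approx: & \varphi::= x\approx y\mid Q_Pu\bar x\mid\neg\varphi\mid(\varphi\land\varphi)\mid\forall x\varphi\mid\forall u\varphi
\end{array}
$$

Here $x,y$ range over objects and $u$ over worlds. There is no equality between worlds.

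Modal truth in an S5 model is unaffected if we keep only the current equivalence class and identify worlds that interpret all predicates alike. We build this into the definition. It makes the accessibility and existence predicates of [14] unnecessary.

**Definition 2.2.** A *$\tau$-world* over a non-empty set $D$ is a first-order $\tau$-structure with universe $D$. A *$\tau$-model* is a pair $\mathcal M=\langle D,W\rangle$, where $W$ is a non-empty set of $\tau$-worlds over $D$. It is *countable* if $D$ and $W$ are both at most countable.

Object quantifiers range over $D$, while $\Box$ and world quantifiers range over $W$. We read $\Box^x\varphi$ as $\exists x\Box\varphi$, and $Q_Pu\bar x$ as "$P\bar x$ holds in $u$".

The *reduct* of $\mathcal M$ to a smaller signature $\tau$ is $\mathcal M|_\tau=\langle D,\{w|_\tau\mid w\in W\}\rangle$, and $\mathcal M$ is an *expansion* of it. Note that an expansion may split one world into several. We will use the following fact:

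> (J) If a $\tau_1$-model and a $\tau_2$-model have the same reduct to $\tau_1\cap\tau_2$, then they have a common expansion.

Indeed, take all $(\tau_1\cup\tau_2)$-worlds whose two reducts belong to the respective models.

A modal formula is *subjective* if each occurrence of a predicate symbol is in the scope of a modality. Its truth does not depend on the current world. In the absence of 0-ary predicates, *every* $\mathbf{MLMS}^\approx$-sentence is subjective. In general, $\psi$ is a global consequence of $\varphi$ iff $\Box\varphi\vDash\Box\psi$. So interpolation for subjective sentences is the same as interpolation for global consequence.

A *basic* formula is a Boolean combination of atomic formulas. A *flat* formula is built with $\neg,\land,\exists x$ from equalities and formulas $\Box\alpha$ with $\alpha$ basic.

**Proposition 2.1.** *Flat formulas and subjective $\mathbf{MLMS}^\approx$-formulas can be translated into each other without adding predicates or free variables.*

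**Proof.** The formula $\Box\alpha$ is equivalent to $\Box^y\alpha$ for a fresh $y$. If $\chi$ is subjective, then $\exists x\chi$ is equivalent to $\Box^x\chi$. This translates flat formulas.

Conversely, we show by induction that each $\Box^x\varphi$ is equivalent to a flat formula. By the induction hypothesis, $\varphi$ can be written as $\bigwedge_i(\alpha_i\lor\chi_i)$ with $\alpha_i$ basic and $\chi_i$ flat. The $\chi_i$ do not depend on the world, so $\Box^x\varphi$ is equivalent to $\exists x\bigwedge_i(\Box\alpha_i\lor\chi_i)$. Finally, a subjective formula is a Boolean combination of equalities and formulas $\Box^x\varphi$. ∎

Accordingly, when writing mention-some formulas we use $\Box$ freely, and we put ordinary quantifiers in front of subjective formulas.

**Definition 2.3.** A *logic* $\mathcal L$ consists of a set $\mathcal L(\tau)$ of sentences for each signature $\tau$, with an isomorphism-invariant truth relation between $\tau$-models and $\mathcal L(\tau)$, such that:

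1. if $\tau\subseteq\tau'$ and $\varphi\in\mathcal L(\tau)$, then $\varphi\in\mathcal L(\tau')$, and $\mathcal M\vDash\varphi\iff\mathcal M|_\tau\vDash\varphi$ for all $\tau'$-models $\mathcal M$;
2. $\mathcal L$ is closed under negation, conjunction and one-to-one renaming of predicates;
3. every subjective $\mathbf{MLMS}^\approx$-sentence over $\tau$ has an equivalent in $\mathcal L(\tau)$.

We write $\mathcal L\le\mathcal L'$ if, for every $\tau$, each sentence of $\mathcal L(\tau)$ has an equivalent in $\mathcal L'(\tau)$. We write $\mathcal L\equiv\mathcal L'$ if this holds in both directions.

- $\mathcal L$ has *CLS* (compactness and Löwenheim–Skolem) if every countable, finitely satisfiable set of its sentences has a countable model. This model may interpret countably many predicates, and sentences are evaluated in its reducts.
- $\mathcal L$ has *interpolation* if, whenever $\varphi\in\mathcal L(\tau_1)$, $\psi\in\mathcal L(\tau_2)$ and $\varphi\vDash\psi$, there is $\chi\in\mathcal L(\tau_1\cap\tau_2)$ with $\varphi\vDash\chi$ and $\chi\vDash\psi$.

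Let $\mathcal L_{\rm ms}$ be the logic of subjective $\mathbf{MLMS}^\approx$-sentences and $\mathcal L_{\rm 2s}$ the logic of $\mathbf{2SFOL}^\approx$-sentences. By clause 3, every logic extends $\mathcal L_{\rm ms}$. The following facts are standard.

**Proposition 2.2.** *Every logic $\mathcal L\le\mathcal L_{\rm 2s}$ has CLS, and $\mathcal L_{\rm 2s}$ has interpolation.*

**Proof.** Any two-sorted structure becomes a model when we identify worlds with the same atomic facts. This preserves truth, as there is no equality between worlds. So CLS is inherited from first-order logic.

For interpolation we use Craig's theorem for first-order logic without equality: a valid implication whose two sides share a predicate has an equality-free interpolant in the shared predicates [5]. Translate into one sort with a predicate $S$ for objects, and treat $\approx$ as an ordinary predicate. Let $A_\tau$ say that both sorts are non-empty, that $\approx$ is an equivalence relation on $S$, and that each $Q_P$ with $P\in\tau$ is correctly sorted and respects $\approx$. If $\varphi\vDash\psi$, then $A_{\tau_1}\land\varphi$ implies $A_{\tau_2}\to\psi$. Take an interpolant, split each quantifier into one for each sort, evaluate the $S$-atoms, and replace ill-sorted atoms by falsity. ∎

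First-order S5 lies strictly below $\mathcal L_{\rm 2s}$, as a construction in the style of Fine [7] shows.

**Example 1.** Let $P$ be unary, and identify $\{P\}$-worlds over $\mathbb N$ with subsets of $\mathbb N$. The worlds of $\mathcal E_1$ are the sets that differ finitely from the set of even numbers. The worlds of $\mathcal E_2$ are these sets and their complements. The sentence

$$\kappa:=\exists u\exists v\forall x\,(Q_Pux\leftrightarrow\neg Q_Pvx)$$

is true in $\mathcal E_2$ and false in $\mathcal E_1$. However, if $\bar a$ at a world of $\mathcal E_1$ and $\bar b$ at a world of $\mathcal E_2$ satisfy the same atomic formulas, then by induction they satisfy the same $\mathbf{FOML}^\approx$-formulas. The quantifier step works because every world is infinite and co-infinite. The modal step works because every finite pattern of membership occurs in both models.

## 3 Expressivity and interpolation

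**Definition 3.1.** Let $\mathcal M=\langle D,W\rangle$ be a $\tau$-model. A $\tau$-world $m$ over $D$ is a *limit* of $\mathcal M$ if, for every finite set of atomic facts $P\bar a$, some $w\in W$ agrees with $m$ on all of them. We write $\overline W$ for the set of limits, $\overline{\mathcal M}$ for $\langle D,\overline W\rangle$, and $\mathcal M+m$ for $\langle D,W\cup\{m\}\rangle$.

Thus $\overline W$ is the closure of $W$ in the product topology on the space of all worlds, which is compact and Hausdorff. If $D$ is finite, then $\overline W=W$. Closed sets of worlds are a quantifier-free analogue of Levesque's maximal epistemic states [10].

**Example 2.** Let the worlds of $\mathcal M$ interpret $P$ as the singletons of $\mathbb N$. The world with empty $P$ is a limit. Hence $\Box\exists x\,Px$ is true in $\mathcal M$ and false in $\overline{\mathcal M}$.

**Lemma 3.1.**

1. *$\mathcal M$ and $\overline{\mathcal M}$ satisfy the same flat formulas under every assignment.*
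2. *If two $\tau$-models with the same domain agree on $\Box\alpha[\bar a]$ for all basic $\alpha$ and all $\bar a$, then they have the same closure.*
3. *$\overline{\mathcal M}|_\tau=\overline{\mathcal M|_\tau}$.*

**Proof.** A world $m$ is a limit iff $m\vDash\alpha[\bar a]$ whenever $\alpha$ is basic and $\mathcal M\vDash\Box\alpha[\bar a]$. From left to right, $\alpha[\bar a]$ depends on finitely many facts. From right to left, let $\alpha$ deny a finite conjunction of literals true in $m$. This gives (2) and the base case of (1), and the rest of (1) follows by induction.

For (3), the map $w\mapsto w|_\tau$ is continuous between compact Hausdorff spaces. It therefore maps the closure of a set onto the closure of its image. ∎

The next lemma adapts Lindström's method of describing a back-and-forth system inside the logic [11].

**Lemma 3.2.** *Let $\mathcal L$ have CLS, let $\varphi_i\in\mathcal L(\tau_i)$ for $i=1,2$, and put $\tau=\tau_1\cap\tau_2$. Suppose that no flat $\tau$-sentence $\chi$ satisfies $\varphi_1\vDash\chi$ and $\varphi_2\vDash\neg\chi$. Then there are countable $\tau_i$-models $\mathcal M_i\vDash\varphi_i$ with the same domain such that $\overline{\mathcal M_1|_\tau}=\overline{\mathcal M_2|_\tau}$.*

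**Proof.** By assumption, $\varphi_2$ is finitely satisfiable together with the flat $\tau$-consequences of $\varphi_1$. Let $\mathcal N_2$ be a countable $\tau_2$-model of this set. Then $\varphi_1$ is finitely satisfiable together with the flat $\tau$-theory of $\mathcal N_2$, so that set has a countable $\tau_1$-model $\mathcal N_1$. The two models agree on flat $\tau$-sentences. These can specify each finite domain size, so we may assume that the domains coincide.

Let $\tau_2'$ be a fresh copy of $\tau_2$, and use primes for renamed formulas and models. For each $n\ge0$ take a fresh $2n$-ary predicate $I_n$, and abbreviate $\Box I_n\bar x\bar y$ by $Z_n(\bar x;\bar y)$. Let $\Sigma$ consist of $\varphi_1$, $\varphi_2'$, $Z_0$ and the universal closures of

$$Z_n(\bar x;\bar y)\to\big(\Box\alpha(\bar x)\leftrightarrow\Box\alpha'(\bar y)\big),$$

$$Z_n(\bar x;\bar y)\to\big(\forall x\exists y\,Z_{n+1}(\bar xx;\bar yy)\land\forall y\exists x\,Z_{n+1}(\bar xx;\bar yy)\big),$$

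for all $n$ and all basic $\tau$-formulas $\alpha(x_1,\dots,x_n)$.

Consider a finite subset of $\Sigma$, mentioning $I_n$ only for $n\le k$. By (J), take a common expansion of $\mathcal N_1$ and $\mathcal N_2'$. At every world, let $I_n\bar a\bar b$ hold iff $\bar a$ in $\mathcal N_1$ and $\bar b$ in $\mathcal N_2$ satisfy the same flat $\tau$-formulas of quantifier rank at most $k-n$. Then $Z_0$ and the axioms of the first kind hold. Up to equivalence, there are finitely many flat $\tau$-formulas of given rank in given free variables. So for $n<k$, the formulas of rank at most $k-n-1$ true of a tuple $\bar ac$ are summed up by a single formula $\xi$, and $\exists x\xi$ transfers from $\bar a$ to $\bar b$. With the symmetric argument, this gives the axioms of the second kind.

By CLS, $\Sigma$ has a countable model $\mathcal N$. Going back and forth, we obtain sequences $(a_i)$ and $(b_i)$, each listing its whole domain, such that $Z_n(a_1\dots a_n;b_1\dots b_n)$ holds for all $n$. Since equalities are basic, $f(a_i)=b_i$ defines a permutation. For every basic $\tau$-formula $\alpha$ it satisfies

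$$\mathcal N\vDash\Box\alpha[\bar a]\iff\mathcal N\vDash\Box\alpha'[f\bar a].$$

Let $\mathcal M_1=\mathcal N|_{\tau_1}$. Let $\mathcal M_2$ be $\mathcal N|_{\tau_2'}$ with the primes removed, transported along $f^{-1}$. Now apply Lemma 3.1(2) to their $\tau$-reducts. ∎

**Theorem 3.1.** *Let $\mathcal L$ have CLS and let $\varphi\in\mathcal L(\tau)$. The following are equivalent:*

1. *$\varphi$ has an equivalent in $\mathcal L_{\rm ms}(\tau)$.*
2. *$\mathcal M\vDash\varphi\iff\overline{\mathcal M}\vDash\varphi$ for every $\tau$-model $\mathcal M$.*
3. *Countable $\tau$-models $\langle D,W\rangle$ and $\langle D,W'\rangle$ agree on $\varphi$ whenever $W\subseteq W'\subseteq\overline W$.*

**Proof.** Lemma 3.1(1) shows that (1) implies (2). The two models in (3) have the same closure, so (2) implies (3). If (1) fails, Lemma 3.2 gives countable models $\langle D,W_1\rangle\vDash\varphi$ and $\langle D,W_2\rangle\vDash\neg\varphi$ with $\overline{W_1}=\overline{W_2}$. One of them disagrees with $\langle D,W_1\cup W_2\rangle$ on $\varphi$, so (3) fails. ∎

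**Theorem 3.2.** *$\mathcal L_{\rm ms}$ has interpolation.*

**Proof.** Suppose that $\varphi\in\mathcal L_{\rm ms}(\tau_1)$ and $\psi\in\mathcal L_{\rm ms}(\tau_2)$ have no interpolant. Apply Lemma 3.2 to $\varphi$ and $\neg\psi$ to obtain $\mathcal M_1$ and $\mathcal M_2$. By Lemma 3.1(1), $\overline{\mathcal M_1}\vDash\varphi$ and $\overline{\mathcal M_2}\vDash\neg\psi$. By Lemma 3.1(3), these two models have the same reduct to $\tau_1\cap\tau_2$. By (J) they have a common expansion, so $\varphi\nvDash\psi$. ∎

## 4 A Lindström theorem

### 4.1 Shortlists

Between knowing that someone did it and knowing who did it lies knowing a finite list of suspects. For a predicate $X$ of positive arity, put

$$\mathsf{sl}_k(X):=\exists\bar x_1\cdots\exists\bar x_k\,\Box(X\bar x_1\lor\dots\lor X\bar x_k).$$

**Definition 4.1.** A logic $\mathcal L$ has the *shortlist property* if, for each of its sentences $\theta$ and each $X$,

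$$\theta\vDash\Box\exists\bar x\,X\bar x\quad\text{implies}\quad\theta\vDash\mathsf{sl}_k(X)\text{ for some }k.$$

The sentence $\Box\exists\bar x\,X\bar x$ need not belong to $\mathcal L$. As in Herbrand's theorem, an existential consequence must be backed by a finite disjunction of instances. By Example 2, first-order S5 lacks this property.

**Proposition 4.1.** *A logic with CLS has the shortlist property iff $\mathcal M$ and $\mathcal M+m$ agree on its sentences whenever $m$ is a limit of $\mathcal M$.*

**Proof.** *From right to left.* Suppose that $\theta$ entails no $\mathsf{sl}_k(X)$. Since $\mathsf{sl}_k(X)\vDash\mathsf{sl}_{k+1}(X)$, CLS gives a model $\mathcal M$ of $\theta$ in which they all fail. This means that the world with empty $X$ is a limit of $\mathcal M|_{\{X\}}$. By Lemma 3.1(3), $\mathcal M$ has a limit $m$ with empty $X$. Then $\mathcal M+m$ satisfies $\theta$ and falsifies $\Box\exists\bar x\,X\bar x$.

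*From left to right.* Suppose that adding the limit $m$ to $\mathcal M=\langle D,W\rangle$ changes the truth value of $\varphi\in\mathcal L(\tau)$. Negating $\varphi$ if necessary, assume $\mathcal M\vDash\varphi$ and $\mathcal M+m\vDash\neg\varphi$.

Take a fresh copy $\tau'$ of $\tau$, fresh 0-ary predicates $q,r$, and a fresh predicate $X$ whose arity $n\ge1$ bounds the arities in $\tau$. Below, $\bar x$ has length $n$, and each predicate uses as many initial entries of $\bar x$ as it needs. Let $\theta$ be the conjunction of the following sentences, with (b)–(d) taken for all $P\in\tau$:

- (a) $\varphi\land\neg\varphi'\land\Diamond q\land\Diamond(r\land\neg q)$;
- (b) $\forall\bar x\,\Box(\neg q\to(P\bar x\leftrightarrow P'\bar x))$;
- (c) $\forall\bar x\,\big(\Box(q\to P'\bar x)\lor\Box(q\to\neg P'\bar x)\big)$;
- (d) $\forall\bar x\,\big(\Box((q\lor r)\to P\bar x)\lor\Box((q\lor r)\to\neg P\bar x)\big)$;
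- (e) $\forall\bar x\,\Box\big(X\bar x\leftrightarrow\bigvee_{P\in\tau}\neg(P\bar x\leftrightarrow\Box(q\to P'\bar x))\big)$.

Apart from $\varphi$ and $\varphi'$, everything here is in $\mathcal L_{\rm ms}$, so $\theta$ is expressible in $\mathcal L$.

In a model of $\theta$, each world has a *left part*, its $\tau$-reduct, and a *right part*, its $\tau'$-reduct with the primes removed. Let $U$ be the set of left parts. By (a) and (d), each member of $U$ is the left part of a $\neg q$-world. By (a) and (c), there are $q$-worlds, and they all have the same right part $e$. By (b), the set of right parts is therefore $U\cup\{e\}$. Now $\varphi\land\neg\varphi'$ forces $e\notin U$. So every left part differs from $e$ on some atomic fact, and (e) makes $X$ non-empty at every world. Thus $\theta\vDash\Box\exists\bar x\,X\bar x$.

To refute all shortlists, fix $w_0\in W$. For each $w\in W$ take a world with parts $(w,w)$, in which $q$ is false and $r$ is true iff $w=w_0$. Add one $q$-world with parts $(w_0,m)$, and interpret $X$ according to (e). This is a model of $\theta$. Given finitely many $n$-tuples, some $w\in W$ agrees with $m$ on all facts about them, and $X$ holds of none of them at $(w,w)$. So every $\mathsf{sl}_k(X)$ fails. ∎

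### 4.2 Secret draws

Suppose that an object $d$ is drawn and the agent is not told which. A relation such as "$x$ is the capital of $z$" then gives rise to the property "$x$ is the capital of the drawn country".

**Definition 4.2.** Let $\tau^+$ contain an $(n+1)$-ary predicate $P^+$ for each $n$-ary $P\in\tau$. For a $\tau^+$-world $v$ and an object $d$, let $v_d$ be the $\tau$-world in which $P\bar a$ holds iff $P^+d\bar a$ holds in $v$. For a $\tau^+$-model $\mathcal M=\langle D,V\rangle$, put

$$\mathcal M^\downarrow=\langle D,\{v_d\mid v\in V,\ d\in D\}\rangle.$$

A logic $\mathcal L$ is *closed under secret draws* if for every $\varphi\in\mathcal L(\tau)$ there is $\varphi^+\in\mathcal L(\tau^+)$ with $\mathcal M\vDash\varphi^+\iff\mathcal M^\downarrow\vDash\varphi$ for all $\mathcal M$.

For a subjective $\mathbf{FOML}^\approx$-sentence, we obtain $\varphi^+$ by choosing a fresh variable $z$, replacing each $P\bar x$ by $P^+z\bar x$, and replacing each $\Box$ by $\forall z\Box$. The latter is the operator $\Box^{\forall z}$ of [14]. Flat sentences remain flat, so $\mathcal L_{\rm ms}$ is closed under secret draws. So is $\mathcal L_{\rm 2s}$: replace $\forall u$ by $\forall u\forall z_u$ and $Q_Pu\bar x$ by $Q_{P^+}uz_u\bar x$.

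**Theorem 4.1.** *A logic is equivalent to $\mathcal L_{\rm ms}$ iff it has CLS, is closed under secret draws and has the shortlist property.*

**Proof.** We have seen that $\mathcal L_{\rm ms}$ has the first two properties. It has the third by Lemma 3.1(1) and Proposition 4.1.

Conversely, let $\mathcal L$ have all three, and let $\varphi\in\mathcal L(\tau)$. We verify condition (3) of Theorem 3.1. Take countable $D$ and countable sets $W\subseteq W'$ with $W'\subseteq\overline W$. If $D$ is finite, then $W=W'$. Otherwise fix a surjection $g:D\to W'$.

Identify a $\tau^+$-world $v$ with the function $d\mapsto v_d$. Let $\mathcal N$ be the $\tau^+$-model whose worlds are all functions $D\to W$. Finitely many atomic facts of $g$ concern finitely many values $g(d)$, and each of these lies in $\overline W$. Hence $g$ is a limit of $\mathcal N$. Moreover,

$$\mathcal N^\downarrow=\langle D,W\rangle\qquad\text{and}\qquad(\mathcal N+g)^\downarrow=\langle D,W'\rangle.$$

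By Proposition 4.1, $\mathcal N$ and $\mathcal N+g$ agree on $\varphi^+$. So $\langle D,W\rangle$ and $\langle D,W'\rangle$ agree on $\varphi$. ∎

## 5 Extensions with interpolation

We now show that, below $\mathcal L_{\rm 2s}$ and in the presence of interpolation, a single failure of the shortlist property yields all of $\mathcal L_{\rm 2s}$. The plan is to express that every world is named by an object, so that object quantifiers can do the work of world quantifiers.

The first lemma is the main step. It uses an interpolant whose exact meaning we never learn, but which compactness confines between two useful bounds. For a unary predicate $N$, let

$$\gamma_k:=\forall u_1\cdots\forall u_k\exists y\,(Q_Nu_1y\land\dots\land Q_Nu_ky).$$

Thus $\gamma_k$ says that any $k$ worlds have a common $N$-object. Let $\lambda_k$ be the flat sentence saying that there are at least $k$ objects.

**Lemma 5.1.** *Let $\mathcal L\le\mathcal L_{\rm 2s}$ have interpolation but not the shortlist property. Then there are $\iota\in\mathcal L(\{N\})$ and $k\ge1$ such that*

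$$\gamma_k\land\lambda_k\vDash\iota\qquad\text{and}\qquad\iota\vDash\Box\exists y\,Ny.$$

**Proof.** Take $\theta\in\mathcal L(\tau)$ and an $n$-ary $X\in\tau$ that violate the shortlist property. By CLS, $\theta$ has a countable model $\mathcal M=\langle D,W\rangle$ in which every $\mathsf{sl}_j(X)$ fails. The set $D$ is infinite, since otherwise all of $D^n$ would be a shortlist. By renaming we may assume $N\notin\tau$. Let $q$ be a fresh 0-ary predicate, and put

$$\varphi:=\theta\land\forall\bar x\exists y\,\Box(X\bar x\to Ny),\qquad\psi:=\Diamond q\to\exists y\,\Diamond(q\land Ny).$$

Then $\varphi\vDash\Box\exists y\,Ny$ and $\Box\exists y\,Ny\vDash\psi$. Let $\iota\in\mathcal L(\{N\})$ be an interpolant for $\varphi$ and $\psi$.

If an $\{N\}$-model has a world with empty $N$, then making $q$ true exactly there falsifies $\psi$, and hence $\iota$. This proves the second entailment.

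For the first, we claim that $\iota$ holds in every countable $\{N\}$-model $\mathcal N$ satisfying all $\gamma_j$ and $\lambda_j$. We may assume that its domain is $D$. List its worlds as $v_0,v_1,\dots$, with repetitions allowed, and view them as subsets of $D$. List $D^n$ as $\bar a_0,\bar a_1,\dots$, and use $\gamma_{i+1}$ to choose

$$b_i\in v_0\cap\dots\cap v_i.$$

Let $U$ be the set of $(\tau\cup\{N\})$-worlds $(w,v_j)$, with $w\in W$, such that

$$w\vDash X\bar a_i\ \text{ implies }\ b_i\in v_j,\quad\text{for all }i.$$

Every $w\in W$ occurs in $U$, because $(w,v_0)\in U$. Every $v_j$ occurs too. Indeed, as $\mathcal M$ has no shortlist, some $w\in W$ falsifies $X\bar a_i$ for all $i<j$, while $b_i\in v_j$ for all $i\ge j$. So $\langle D,U\rangle$ is a common expansion of $\mathcal M$ and $\mathcal N$. It satisfies $\varphi$, with $b_i$ as the witness for $\bar a_i$. Hence $\mathcal N\vDash\iota$, as claimed.

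It follows that $\{\neg\iota\}\cup\{\gamma_j\land\lambda_j\mid j\ge1\}$ has no countable model. All these sentences are expressible in $\mathcal L_{\rm 2s}$, so a finite subset is unsatisfiable. As $\gamma_j\land\lambda_j$ grows stronger with $j$, this gives the required $k$. ∎

Next we describe the naming of worlds. Let $C\notin\tau$ be unary, and read $Cy$ as "$y$ names the current world". Put

$$\delta:=\bigwedge_{P\in\tau}\forall y\forall\bar x\,\big(\Box(Cy\to P\bar x)\lor\Box(Cy\to\neg P\bar x)\big).$$

For $\chi\in\mathcal L_{\rm 2s}(\tau)$, choose a fresh object variable $y_u$ for each world variable $u$. Replace each $Q_Pu\bar x$ by $\Box(Cy_u\to P\bar x)$ and each $\forall u(\cdots)$ by $\forall y_u(\Diamond Cy_u\to\cdots)$. Call the resulting flat sentence $\chi^C$.

**Lemma 5.2.** *$\delta\land\Box\exists y\,Cy\vDash\chi\leftrightarrow\chi^C$.*

**Proof.** Let $\mathcal M$ satisfy the premise, and let $d$ satisfy $\Diamond Cd$. By $\delta$, all worlds where $Cd$ holds have the same $\tau$-reduct $w_d$. We have $w_d\vDash P\bar a$ iff $\mathcal M\vDash\Box(Cd\to P\bar a)$. By $\Box\exists y\,Cy$, the map $d\mapsto w_d$ is onto the worlds of $\mathcal M|_\tau$. The equivalence follows by induction on subformulas, assigning $w_d$ to $u$ whenever $d$ is assigned to $y_u$. ∎

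**Theorem 5.1.** *Let $\mathcal L\le\mathcal L_{\rm 2s}$ be a logic.*

1. *If $\mathcal L$ has interpolation, then it has the shortlist property or $\mathcal L\equiv\mathcal L_{\rm 2s}$.*
2. *If $\mathcal L$ is closed under secret draws, then it has interpolation iff $\mathcal L\equiv\mathcal L_{\rm ms}$ or $\mathcal L\equiv\mathcal L_{\rm 2s}$.*

**Proof.** Part (2) follows from part (1), Proposition 2.2 and Theorems 3.2 and 4.1.

For (1), assume that $\mathcal L$ has interpolation but not the shortlist property, and take $\iota$ and $k$ from Lemma 5.1. Let $\chi\in\mathcal L_{\rm 2s}(\tau)$. We may assume $N,C\notin\tau$. The sentence

$$\nu:=\iota\land\delta\land\forall y\exists x_1\cdots\exists x_k\,\Box\big(Ny\to(Cx_1\lor\dots\lor Cx_k)\big)$$

is expressible in $\mathcal L(\tau\cup\{N,C\})$. Since $\iota\vDash\Box\exists y\,Ny$, we have $\nu\vDash\Box\exists y\,Cy$. By Lemma 5.2,

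$$\nu\vDash\chi\leftrightarrow\chi^C.\tag{$\star$}$$

*Every countable $\tau$-model $\langle D,W\rangle$ with infinite $D$ has an expansion satisfying $\nu$.* To see this, fix an injection $c:W\to D$ and a surjection $h:D\to D^k$. At $w$, interpret $C$ as $\{c(w)\}$ and $N$ as $\{b\mid c(w)\text{ occurs in }h(b)\}$. Any $k$ worlds have a common $N$-object, so $\iota$ holds. Each object names at most one world, so $\delta$ holds. The last conjunct is witnessed by $h(b)$ when $y$ is $b$.

Let $\nu'$ be $\nu$ with $N,C$ renamed to fresh $N',C'$. By $(\star)$ and its renamed version,

$$\nu\land\chi^C\ \vDash\ \nu'\to\chi^{C'}.$$

Let $\eta\in\mathcal L(\tau)$ be an interpolant, and consider a countable $\tau$-model with infinite domain. If it satisfies $\chi$, it expands to a model of $\nu\land\chi^C$, so it satisfies $\eta$. Otherwise it expands to a model of $\nu'\land\neg\chi^{C'}$, so it falsifies $\eta$. By CLS for $\mathcal L_{\rm 2s}$, there is therefore an $l$ with $\lambda_l\vDash\eta\leftrightarrow\chi$.

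Finally, a model with finite domain equals its closure. So $\chi\land\neg\lambda_l$ has an equivalent in $\mathcal L_{\rm ms}(\tau)$, by Theorem 3.1. Hence $\chi$, which is equivalent to $(\eta\land\lambda_l)\lor(\chi\land\neg\lambda_l)$, is expressible in $\mathcal L(\tau)$. ∎

For fragments given by a grammar, closure under subformulas can replace secret draws.

**Corollary 5.1.** *Let $F$ be a set of $\mathbf{FOML}^\approx$-formulas that contains the atomic formulas and is closed under $\neg$, $\land$, $\exists x\Box$, renaming of predicates and subformulas. The subjective sentences of $F$ have interpolation iff each of them is equivalent to a mention-some sentence.*

**Proof.** These sentences form a logic $\mathcal L_F\le\mathcal L_{\rm 2s}$. If a subjective sentence is equivalent to a mention-some sentence $\xi$, then it is also equivalent to $\Box\xi$, so it is invariant under closure. Thus the right-hand side gives $\mathcal L_F\equiv\mathcal L_{\rm ms}$ by Theorem 3.1, and Theorem 3.2 applies.

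Conversely, assume interpolation. By Example 1, $\mathcal L_F\not\equiv\mathcal L_{\rm 2s}$. By Theorem 5.1(1) and Proposition 4.1, adding one limit changes the truth value of no sentence of $\mathcal L_F$. By Theorem 3.1, it suffices to show for all $\psi\in F$, all $\mathcal M$ and all worlds $w$ of $\mathcal M$ that

$$\mathcal M,w\vDash\psi[\bar a]\iff\overline{\mathcal M},w\vDash\psi[\bar a].$$

We use induction on $\psi$. The only case that is not immediate is the left-to-right direction for $\Box\psi$.

Suppose that $\mathcal M\vDash\Box\psi[\bar a]$ but $\overline{\mathcal M},m\nvDash\psi[\bar a]$. The closure of $\mathcal M+m$ is $\overline{\mathcal M}$, so the induction hypothesis gives $\mathcal M+m,m\nvDash\psi[\bar a]$. We may assume that $\bar a$ has length $n\ge1$. Interpret a fresh predicate $A$ as $\{\bar a\}$ at all worlds, including $m$, which remains a limit. Then the $\mathcal L_F$-sentence

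$$\exists x_1\Box\cdots\exists x_n\Box(A\bar x\land\Box\psi)$$

is true before $m$ is added and false afterwards. This is a contradiction. ∎

**Remark 1.** By Example 2, interpolation fails in every such fragment that contains $\Box\exists x\,Px$. This covers the fragment with both bundles $\exists x\Box$ and $\Box\exists x$. It also covers $\mathbf{FOML}^\approx$ itself, where we recover Fine's failure of interpolation for constant domain S5 with equality.

## 6 The role of the assumptions

We first show that Theorem 3.2 needs both subjectivity and the restriction to one agent.

**Proposition 6.1.**

1. *If 0-ary predicates are allowed, local consequence between $\mathbf{MLMS}^\approx$-sentences lacks interpolation over S5 models.*
2. *With two S5 agents and a constant domain, interpolation for mention-some sentences fails for both local and global consequence.*

**Proof.** (1) At every world, $p\land\forall x\Box(p\to Px)$ implies $\neg(q\land\exists x\Box(q\to\neg Px))$. An interpolating sentence contains only $P$, so it is subjective. Consider the model with two worlds, in which $P$ is respectively full and empty. Making $p$ true only at the first shows that the interpolant is true. Making $q$ true only at the second shows that it is false.

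(2) Call the agents $a$ and $b$. Take $\kappa$ from Example 1, and write $\delta$ and $\kappa^C$ with the modality of $a$. Put $\mu:=\delta\land\Box_a\Box_b^yCy$, and let $\mu'$ use $C'$ instead of $C$. By reflexivity for $b$, $\mu$ implies $\Box_a\exists y\,Cy$. Lemma 5.2, applied to each $a$-class, shows that

$$(\mu\land\kappa^C)\to(\mu'\to\kappa^{C'})$$

is valid. Regard $\mathcal E_1$ and $\mathcal E_2$ as two-agent models in which the relation of $a$ is universal and that of $b$ is the identity. By naming worlds injectively, we can make $\mu\land\kappa^C$ true throughout $\mathcal E_2$, and $\mu'\land\neg\kappa^{C'}$ true throughout $\mathcal E_1$. A local or global interpolant must therefore hold throughout $\mathcal E_2$ but not throughout $\mathcal E_1$. On these models $\Box_b^x$ is just $\exists x$, so the interpolant amounts to a $\mathbf{FOML}^\approx$-sentence. This contradicts Example 1. ∎

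**Proposition 6.2.** *Closure under secret draws cannot be omitted from Theorem 4.1.*

**Proof.** The $\mathcal L_{\rm 2s}$-sentences that are invariant under adding one limit form a logic with CLS. It has the shortlist property by Proposition 4.1. Write $x\prec y$ for $\Box Rxy$. Consider the sentence saying that $\prec$ is a strict linear order without a last element, and that

$$\forall x\forall y\,\Box((Cx\land Cy)\to x\approx y)\ \land\ \forall x\exists y\,\big(x\prec y\land\Diamond(Cy\land\forall z\,Pz)\big).$$

All conjuncts except the last are flat. If they hold, adding one limit adds at most one element to $\{y\mid\Diamond(Cy\land\forall z\,Pz)\}$, which does not affect whether this set is unbounded. So the sentence belongs to our logic.

Now take the worlds over $\mathbb N$ in which $R$ is the usual order, $C$ is a singleton and $P$ is finite. The sentence is false in this model and true in its closure, so it is not expressible in $\mathcal L_{\rm ms}$. ∎

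Finally, the interpolant in Lemma 5.1 was not determined by the two sentences it separates. Some such use of interpolation is unavoidable. Say that $\mathcal L$ has *$\Delta$-interpolation* if $\mathcal L(\tau)$ defines every class $K$ of $\tau$-models such that both $K$ and its complement are classes of $\tau$-reducts of the models of an $\mathcal L$-sentence.

**Proposition 6.3.** *There is a logic strictly between $\mathcal L_{\rm ms}$ and $\mathcal L_{\rm 2s}$ that is closed under secret draws and has $\Delta$-interpolation.*

**Proof.** Fix a non-principal ultrafilter on $\mathbb N$. For $\mathcal M=\langle D,W\rangle$, let $D^*$ be the ultrapower of $D$, and let $W^*$ consist of the ultraproducts of sequences of worlds from $W$. By Łoś's theorem, $\mathcal M$ and $\langle D^*,W^*\rangle$ agree on $\mathcal L_{\rm 2s}$.

Call $H\subseteq W^*$ *hyperfinite* if there are finite non-empty sets $F_i\subseteq W$ such that $H$ consists of the ultraproducts of the sequences in $\prod_iF_i$. Let $W^\circ$ be the union of the closures of all hyperfinite sets. An *enlargement* of $\mathcal M$ is a model $\langle D^*,V\rangle$ with $W^*\subseteq V\subseteq W^\circ$. We need two observations.

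(i) *The enlargements of $\mathcal M|_\tau$ are exactly the $\tau$-reducts of the enlargements of $\mathcal M$.* The hyperfinite sets of the reduct are exactly the reducts of hyperfinite sets. So, by Lemma 3.1(3), both $W^*$ and $W^\circ$ commute with reducts. It remains to lift an enlargement $V$ of the reduct, which is done by $\{m\in W^\circ\mid m|_\tau\in V\}$.

(ii) *If $\mathcal N$ enlarges a $\tau^+$-model $\mathcal M$, then $\mathcal N^\downarrow$ enlarges $\mathcal M^\downarrow$.* The operation $\downarrow$ commutes with ultrapowers. If $H$ is hyperfinite, $m\in\overline H$ and $d\in D^*$, then $m_d$ lies in the closure of the hyperfinite set $\{v_d\mid v\in H\}$.

Let $\mathcal L$ consist of the $\mathcal L_{\rm 2s}$-sentences on which every model agrees with all its enlargements. It contains the flat sentences, since $W^\circ\subseteq\overline{W^*}$. It is a logic by (i), and it is closed under secret draws by (ii).

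Let $K$ be as in the definition of $\Delta$-interpolation. Rename the auxiliary predicates of the two sentences apart. The sentences are then jointly unsatisfiable, and an interpolant from Proposition 2.2 defines $K$ in $\mathcal L_{\rm 2s}(\tau)$. By (i), both $K$ and its complement are closed under enlargement, so this definition is in $\mathcal L(\tau)$.

The logic $\mathcal L$ cannot express $\Box\exists x\,Px$. In Example 2, the sets $F_i=\{\{0\},\dots,\{i\}\}$ give a hyperfinite set with infinitely many singletons, whose closure contains the empty world.

On the other hand, let $\beta$ say that $\prec$ is a strict linear order, that $\forall x\forall y(x\prec y\to\Box(Px\to Py))$, and that $\Box\exists x\,Px$. In a model of $\beta$, any finitely many worlds have a common $P$-object. So do the worlds in a hyperfinite set, and those in its closure. Hence $\beta$ passes to enlargements. It also passes back, since its first two conjuncts are flat and the third survives the deletion of worlds. So $\beta$ belongs to $\mathcal L$. But $\beta$ is true when $R$ is the order of $\mathbb N$ and $P$ ranges over the non-empty final segments, and it is false in the closure of that model. Thus it is not expressible in $\mathcal L_{\rm ms}$. ∎

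## 7 Future work

We do not know whether secret draws can be omitted from Theorem 5.1(2). A counterexample would be a proper extension of $\mathcal L_{\rm ms}$ with interpolation whose sentences are all invariant under adding a single limit. We also do not know whether the bound $\mathcal L\le\mathcal L_{\rm 2s}$ can be weakened to CLS. Lemma 5.1 applies compactness to the interpolant together with the sentences $\gamma_k$, which need not belong to $\mathcal L$.

Our proofs use equality, and we have not treated the equality-free language or non-rigid terms. For several agents, Proposition 6.1 shows that knowing that someone else knows who did it already breaks interpolation. It would be interesting to find a restriction on the nesting of different agents' modalities that restores interpolation and is again maximal.
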